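\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,enumerate}
\newtheorem{proposition}{\normalfont\scshape Proposition}

\begin{document}

\title{On the Asymptotic Independence of Discrete Cause-Specific
Hazard Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lautier, Pozdnyakov, and Yan show that cause-specific hazard estimators for
left-truncated, right-censored loan data are jointly asymptotically normal and
independent across loan ages. We give a half-page proof that calculates no
covariance and uses no multivariate limit theorem. Given the past, each
estimator is a binomial proportion. Its scaled error therefore has a
nonrandom limiting conditional distribution, which factors out of the joint
distribution function. The same step yields an explicit finite-sample error
bound.
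\end{abstract}

\section{Introduction}

An analyst who tracks a pool of automobile loans does the same division at
every loan age: the number of defaults over the number of loans at risk.
Neighboring ratios are built from nearly the same borrowers, and each default
shrinks the denominators that follow. One might expect the estimation errors
to be strongly related. In large samples they are independent.

This is the main theorem of \citet[Proposition~1]{lpy2022b}, and it underlies
their comparison of default risk between credit bands. Their proof writes the
errors as normalized sums of random vectors and finds, after a long calculation
by cases, that the covariances cancel. It is natural to ask whether the
independence can be seen without computing them.

We show that it can. Once the past is known, the defaults at a given age are
tosses of a coin whose bias is the hazard rate. The past affects only the
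number of tosses, and the law of large numbers fixes that number to first
order. Our main contribution is to turn this remark into a complete proof of
the theorem, with no added hypothesis. A by-product is a bound on the error of
the normal approximation. Section~\ref{sec:model} sets up the model,
Section~\ref{sec:indep} describes the argument and compares it with earlier
ones, and Section~\ref{sec:finite} discusses the bound. The results are stated
in Appendix~\ref{app:props} and proved in Appendix~\ref{app:proofs}.

The theorem has close relatives. \citet{lpy2021} treat a single cause under
left-truncation, and \citet{lpy2022a} add right-censoring. The simplest earlier
route known to us comes from the martingale approach to survival analysis
\citep[e.g.,][]{abgk1993,sengupta1993}: residuals at different ages are
martingale differences, and so they are uncorrelated.
\citet[equation~(14)]{tan2020} uses this reasoning for discrete hazard
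regression. It shortens the covariance calculation but keeps the rest of the
multivariate argument, and we take it as our benchmark in
Section~\ref{subsec:compare}.

Both of our ingredients are classical. The binomial description of a life table
is found in \citet{chiang1960}. For discrete right-censored data it is recorded
by \citet[Remark~2.2]{leao2012}, who also work one age at a time but obtain
their limits from a martingale central limit theorem. Passing from marginal and
conditional limits to a joint limit is a device studied by
\citet{sethuraman1961} and used for two-phase surveys by \citet{chen2007}. We
claim neither idea. Our point is that together they give the whole theorem,
and we prove what we need of each.

\section{Sampling Model}
\label{sec:model}

We work in the model of \citet{lpy2022b}. A loan ends at age $X$ from cause
$Z\in\{1,2\}$, default or repayment. It can be observed from age $Y$ through
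age $C=Y+\tau$. All ages are integers, and $(Y,C)$ is independent of
$(X,Z)$.\footnote{For constant $\tau$, as in \citet{lpy2022b}, this is their
assumption that $Y$ is independent of $(X,Z)$. Our proof also allows $\tau$ to
be random. We write $Z$ for their $Z_X$.}
A loan enters the pool only if $Y\leq X$, an event of positive probability.
The sampled loans $(X_j,Z_j,Y_j,C_j)$, $j=1,2,\ldots$, are thus independent
draws from the law of $(X,Z,Y,C)$ given $Y\leq X$.

Fix a cause $i\in\{1,2\}$. The target is the cause-specific hazard (CSH) rate
\begin{equation*}
\lambda^{0i}_{\tau}(x)=\Pr(X=x,\,Z=i\mid X\geq x).
\end{equation*}
Loan $j$ is \textit{at risk} at age $x$ if $Y_j\leq x\leq\min(X_j,C_j)$. In a
sample of size $n$, put
\begin{equation*}
N_x=\sum_{j=1}^n\mathbf{1}_{Y_j\leq x\leq\min(X_j,C_j)},
\qquad
D_x=\sum_{j=1}^n\mathbf{1}_{X_j=x\leq C_j,\,Z_j=i}.
\end{equation*}
Because $Y_j\leq X_j$, the count $D_x$ is the number of loans at risk at age
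$x$ that end at that age from cause $i$. The estimator is
\begin{equation}
\hat{\lambda}^{0i}_{\tau,n}(x)=D_x/N_x,
\label{eq:est}
\end{equation}
with $0/0=0$. The probabilities behind the two counts are
\begin{equation*}
U_{\tau}(x)=\Pr(Y_j\leq x\leq\min(X_j,C_j)),
\qquad
f^{0i}_{*,\tau}(x)=\Pr(X_j=x\leq C_j,\,Z_j=i).
\end{equation*}
We consider a finite range of ages $\Delta+1\leq x\leq\xi$ that are
\textit{recoverable}, meaning that $U_{\tau}(x)>0$.\footnote{The original
statement also requires this, as it divides by $U_{\tau}(x)$. Hazard rates
equal to $0$ or $1$ are allowed.}

\section{Asymptotic Independence}
\label{sec:indep}

Section~\ref{subsec:tools} states the limit theorems we use and explains their
role. Section~\ref{subsec:compare} then identifies the parts of the earlier
proofs that are no longer needed.

\subsection{Relevant Probability Results}
\label{subsec:tools}

Apart from bounded convergence, we need two facts about coin tossing
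\citep[Chapters~VII and~VIII]{feller1968}. Let $S_m$ count the successes in the
first $m$ of a sequence of independent trials with success probability $p$.
The strong law of large numbers says that $S_m/m\to p$ almost surely. The
de~Moivre--Laplace theorem says that, for $0<p<1$,
\begin{equation}
B_{m,p}(t):=\Pr\{\sqrt{m}\,(S_m/m-p)\leq t\}
\longrightarrow
\Phi\bigg(\frac{t}{\sqrt{p(1-p)}}\bigg)
\quad\text{uniformly in } t,
\label{eq:dml}
\end{equation}
as $m\to\infty$, where $\Phi$ is the standard normal distribution function.

To bring these to bear, we reveal the data in order of loan age. Truncation
then causes no trouble, because a loan known to be at risk is already known to
satisfy $Y\leq X$. Given the past, \eqref{eq:est} is a binomial proportion
based on about $nU_{\tau}(x)$ trials, and \eqref{eq:dml} gives its scaled error
a limiting distribution that does not involve the past. This one fact supplies
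the normality, the variance, and the independence in
Proposition~\ref{prop:main}.

\subsection{Comparison with Earlier Proofs}
\label{subsec:compare}

For a fair comparison, consider the martingale route in its shortest form. Let
$r_{jx}$ and $d_{jx}$ be the $j$th terms of $N_x$ and $D_x$. One first shows
that $d_{jx}$ has conditional mean $\lambda^{0i}_{\tau}(x)r_{jx}$ given the
past, which is our calculation \eqref{eq:coin}. One then linearizes the
estimation error in terms of the residuals
$d_{jx}-\lambda^{0i}_{\tau}(x)r_{jx}$ and finds their means, variances, and
covariances. The multivariate central limit theorem is applied to the residual
vectors. Finally, the law of large numbers and the multivariate form of
Slutsky's theorem remove the random denominators.

Table~\ref{tab:compare} sets the three proofs side by side. Ours is much
shorter than the original. A terse martingale proof can match it in length by
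quoting the multivariate theorems, so the gain there lies in having fewer steps
and more elementary tools. We keep \eqref{eq:coin} and the law of large
numbers, drop the residuals and their moments, and need the central limit
theorem only for a single coin.

\begin{table}[ht]
\caption{\footnotesize\textbf{Ingredients of Three Proofs.}\newline
All three also use the law of large numbers and the independence of $(Y,C)$
and $(X,Z)$.}
\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
& Original & Martingale residuals & This paper\\
\midrule
Linearization & yes & yes & none\\
Covariance matrix & by cases & by conditioning & none\\
Central limit theorem & multivariate & multivariate & binomial\\
Last step & vector Slutsky & vector Slutsky & bounded convergence\\
\bottomrule
\end{tabular}
\end{table}

\section{Finite-Sample Implications}
\label{sec:finite}

The binomial law in our proof is exact. Replacing \eqref{eq:dml} with the
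one-dimensional Berry--Esseen inequality therefore gives a joint error bound
for every $n$, which is Proposition~\ref{prop:rate}. When hazard rates are
small, an age with $d$ expected events contributes about $1/\sqrt{2d}$ to the
bound, or about $0.05$ when $d=200$. The contributions add, so the bound is
most informative for a few ages at a time.

\section{Conclusion}

Discrete CSH estimators are asymptotically independent because earlier ages
influence the law of a later estimator only through its number of trials.
Arguing from this fact recovers the theorem of \citet{lpy2022b} in full from
two limit theorems for coin tossing, and it also measures the error in a finite
sample.

\appendix

\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Asymptotic Properties}
\label{app:props}

Both statements assume the model of Section~\ref{sec:model}. The first is
Proposition~1 of \citet{lpy2022b}. A normal law with variance zero is read as
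a point mass.

\begin{proposition}[\textit{Joint Limit of the CSH Estimators}]
\label{prop:main}
Let $i\in\{1,2\}$, and let $\hat{\bm{\Lambda}}^{0i}_{\tau,n}$ and
$\bm{\Lambda}^{0i}_{\tau}$ be the vectors with entries
$\hat{\lambda}^{0i}_{\tau,n}(x)$ and $\lambda^{0i}_{\tau}(x)$,
$\Delta+1\leq x\leq\xi$. Then
$\lambda^{0i}_{\tau}(x)=f^{0i}_{*,\tau}(x)/U_{\tau}(x)$ and, as $n\to\infty$,
\begin{enumerate}[(i)]
\item
$\hat{\bm{\Lambda}}^{0i}_{\tau,n}
\overset{\mathcal{P}}{\longrightarrow}\bm{\Lambda}^{0i}_{\tau}$;
\item
$\sqrt{n}\,(\hat{\bm{\Lambda}}^{0i}_{\tau,n}-\bm{\Lambda}^{0i}_{\tau})
\overset{\mathcal{L}}{\longrightarrow}N(\bm{0},\bm{\Sigma}^{0i})$, where
$\bm{\Sigma}^{0i}$ is diagonal with entries
\begin{equation*}
\sigma_x^2=
\frac{f^{0i}_{*,\tau}(x)\{U_{\tau}(x)-f^{0i}_{*,\tau}(x)\}}{U_{\tau}(x)^3},
\qquad \Delta+1\leq x\leq\xi.
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
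See Appendix~\ref{app:proofs}.
\end{proof}

From here on, write $\lambda_x=\lambda^{0i}_{\tau}(x)$ and
$v_x=\lambda_x(1-\lambda_x)$. The error bound is simplest when each estimator
is scaled by its own number of trials.

\begin{proposition}[\textit{Finite-Sample Error}]
\label{prop:rate}
Let $K$ be a set of ages in $\{\Delta+1,\ldots,\xi\}$ at which $v_x>0$, and put
$T_x=\sqrt{N_x/v_x}\,(D_x/N_x-\lambda_x)$. For every $n\geq1$ and all real
$t_x$, $x\in K$,
\begin{equation*}
\bigg|\Pr(T_x\leq t_x\text{ for all }x\in K)-\prod_{x\in K}\Phi(t_x)\bigg|
\leq\sum_{x\in K}\frac{1}{\sqrt{2(n+1)U_{\tau}(x)v_x}}.
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Proofs: Sections~\ref{sec:indep} and~\ref{sec:finite}}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $W_x=\sqrt{n}\,(D_x/N_x-\lambda_x)$, and let $G_x$ be the distribution
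function of $N(0,\sigma_x^2)$.

\textit{Step 1: Given the past, $D_x$ is binomial.}
Let $\mathcal{F}_x$ record, for each $j\leq n$, the pair $(Y_j,C_j)$, whether
$X_j<x$, and, if so, the pair $(X_j,Z_j)$. This determines the loans at risk at
age $x$ and every $W_k$ with $k<x$. Fixing the value of $\mathcal{F}_x$ imposes
a separate condition on each loan, so the loans remain independent. For a loan
at risk, the condition is $Y_j=y$, $C_j=c$, $X_j\geq x$ for some
$y\leq x\leq c$. That loan is counted in $D_x$ with probability
\begin{equation}
\Pr(X=x,\,Z=i\mid Y=y,\,C=c,\,X\geq x,\,Y\leq X)=\lambda_x,
\label{eq:coin}
\end{equation}
because $Y\leq X$ follows from the other conditions, and $(Y,C)$ then drops out
by independence. Hence $D_x$ is $\mathrm{Binomial}(N_x,\lambda_x)$ given
$\mathcal{F}_x$. Taking expectations gives
$f^{0i}_{*,\tau}(x)=\lambda_xU_{\tau}(x)$, so $\sigma_x^2=v_x/U_{\tau}(x)$.

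\textit{Step 2: The conditional law has a nonrandom limit.}
By the strong law, $N_x/n\to U_{\tau}(x)>0$ and $D_x/n\to f^{0i}_{*,\tau}(x)$
almost surely, which proves \textit{(i)}. In particular $N_x\to\infty$, so
Step~1 and \eqref{eq:dml} give, for every $t$,
\begin{equation}
\Pr(W_x\leq t\mid\mathcal{F}_x)
=B_{N_x,\lambda_x}\big(t\sqrt{N_x/n}\big)
\longrightarrow G_x(t)\quad\text{almost surely},
\label{eq:cond}
\end{equation}
the equality holding once $N_x\geq1$. If $\lambda_x\in\{0,1\}$, then
\eqref{eq:cond} is immediate, as all three terms equal $\mathbf{1}_{t\geq0}$
once $N_x\geq1$.

\textit{Step 3: The limit factors out.}
Fix real $t_{\Delta+1},\ldots,t_{\xi}$, and let $A_x$ be the event that
$W_k\leq t_k$ for all $\Delta<k\leq x$, so that $\Pr(A_{\Delta})=1$. As
$\mathcal{F}_x$ determines $A_{x-1}$, \eqref{eq:cond} and bounded convergence
give
\begin{equation}
\Pr(A_x)
=\mathbf{E}\big[\mathbf{1}_{A_{x-1}}\Pr(W_x\leq t_x\mid\mathcal{F}_x)\big]
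=G_x(t_x)\Pr(A_{x-1})+o(1).
\label{eq:factor}
\end{equation}
By induction, $\Pr(A_{\xi})\to\prod_{x=\Delta+1}^{\xi}G_x(t_x)$. This product
is the distribution function of $N(\bm{0},\bm{\Sigma}^{0i})$, which proves
\textit{(ii)}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use the Berry--Esseen inequality in the following form
\citep{korolev2009}. For $m\geq1$ independent, identically distributed
variables with mean $0$, variance $1$, and third absolute moment $\beta$, the
distribution function of their sum divided by $\sqrt{m}$ is everywhere within
$\beta/(2\sqrt{m})$ of $\Phi$. A standardized Bernoulli$(\lambda_x)$ variable
has $\beta=\{\lambda_x^2+(1-\lambda_x)^2\}/\sqrt{v_x}\leq1/\sqrt{v_x}$. Since
$4m\geq2(m+1)$ for $m\geq1$, Step~1 above gives
\begin{equation*}
|\Pr(T_x\leq t_x\mid\mathcal{F}_x)-\Phi(t_x)|
\leq\varepsilon_x:=\{2(N_x+1)v_x\}^{-1/2}.
\end{equation*}
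This also holds when $N_x=0$, because then $\varepsilon_x>1$.

Now condition as in \eqref{eq:factor}, with $T_x$ in place of $W_x$ and $x$
running through $K$. Each step multiplies the previous error by
$\Phi(t_x)\leq1$ and adds at most $\mathbf{E}\varepsilon_x$. The total error is
thus at most $\sum_{x\in K}\mathbf{E}\varepsilon_x$. Finally, $N_x$ is
$\mathrm{Binomial}(n,u)$ with $u=U_{\tau}(x)$, so
\begin{equation*}
\mathbf{E}\frac{1}{N_x+1}
=\int_0^1\mathbf{E}s^{N_x}\,ds
=\int_0^1(1-u+us)^n\,ds
\leq\frac{1}{(n+1)u}.
\end{equation*}
Therefore
$\mathbf{E}\varepsilon_x\leq(\mathbf{E}\varepsilon_x^2)^{1/2}
\leq\{2(n+1)U_{\tau}(x)v_x\}^{-1/2}$, as required.
\end{proof}

\end{document}
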